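\documentclass[abstract=true,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Phase Transitions in Rate Distortion Theory via Random Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grohs, Klotz and Voigtlaender proved that the Besov and Sobolev balls which embed compactly
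into $L^2(\Omega)$ carry a probability measure for which every coding scheme almost surely
fails to beat the optimal compression rate.
We give a short proof of this theorem for the full range of parameters, including the value
of the optimal rate, its attainment, and the non-asymptotic probability bounds.
The measure is the law of a wavelet series with independent random signs.
The optimal coding scheme rounds all wavelet coefficients with a single step size.
Each is analyzed by one exponential sum that factors over the coordinates.
We use no volume formula, no theorem on entropy numbers, and no general existence theorem
for critical measures.
\end{abstract}

\noindent\textbf{Keywords:}
Rate distortion theory, Phase transition, Random signs, Besov spaces, Sobolev spaces.

\smallskip

\noindent\textbf{MSC (2020) classification:} 41A46, 28C20, 68P30.

\section{Introduction}

Suppose that each element of a set $\cS$ of signals has to be stored using $R$ bits.
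For the unit balls of the classical smoothness spaces, the smallest worst-case error decays
like a power $R^{-s^\ast}$.
Grohs, Klotz and Voigtlaender \cite{GKV} showed that this exponent also governs the typical
case: there is one probability measure on $\cS$ such that, whatever the coding scheme,
the signals encoded at a better rate form a null-set.
The purpose of this paper is to give a simpler proof of their theorem.
We first recall the terminology needed to state it.

\subsection{A brief review of rate distortion theory}

Let $\cS$ be a subset of a real Hilbert space $\cH$.
An \emph{encoding/decoding pair of code-length} $R \in \N$ consists of arbitrary maps
$E_R : \cS \to \{0,1\}^R$ and $D_R : \{0,1\}^R \to \cH$.
A \emph{codec} $\cC = ((E_R,D_R))_{R \in \N}$ is a choice of one such pair for each $R$.
It \emph{achieves the rate} $s \geq 0$ if
\[
  \sup_{f \in \cS} \, \sup_{R \in \N} \, R^s \, \| f - D_R(E_R(f)) \| < \infty .
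\]
The supremum $s^\ast_{\cH}(\cS)$ of all achievable rates is the \emph{optimal compression rate}.
The individual signals that $\cC$ compresses at rate $s$ form the set
\[
  \cA^s(\cC)
  := \Big\{ f \in \cS \colon \sup_{R \in \N} R^s \, \| f - D_R(E_R(f)) \| < \infty \Big\} .
\]
As in \cite{GKV}, a Borel measure $\PP$ on $\cS$ is a measure on the sets $\cS \cap A$
with $A \subset \cH$ Borel.
Since encoders need not be measurable, we also use the associated outer measure $\PP^\ast$.

\begin{defn}[{\cite[Definition~1.1]{GKV}}]
A Borel probability measure $\PP$ on $\cS$ \emph{exhibits a compressibility phase transition} if
\begin{itemize}
  \item for each $s < s^\ast_{\cH}(\cS)$, some codec $\cC$ satisfies $\PP(\cA^s(\cC)) = 1$;
  \item for each $s > s^\ast_{\cH}(\cS)$, every codec $\cC$ satisfies $\PP^\ast(\cA^s(\cC)) = 0$.
\end{itemize}
\end{defn}

\subsection{Our contributions}

\subsubsection{The phase transition}

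We give a new proof of the following result, which is \cite[Theorem~1.3]{GKV}.

\begin{thm}\label{thm:main}
Let $\varnothing \neq \Omega \subset \R^d$ be open and bounded, and let
$\tau > d \, (\frac1p - \frac12)_+$.
Let $\cS$ be the closed unit ball of one of the following spaces:
\begin{itemize}
  \item $B^\tau_{p,q}(\Omega;\R)$, where $p,q \in (0,\infty]$;
  \item $W^{k,p}(\Omega)$, where $k = \tau \in \N$, $p \in [1,\infty]$,
        and $\Omega$ is a Lipschitz domain.
\end{itemize}
Then $s^\ast_{L^2(\Omega)}(\cS) = \tau/d$, and some Borel probability measure $\PP$ on $\cS$
exhibits a compressibility phase transition.
\end{thm}

\subsubsection{Quantitative bounds}

The same argument gives the non-asymptotic bound of \cite[Theorem~1.5]{GKV}, together with
the critical measures and optimal codecs of \cite[Theorems~4.1 and 4.2]{GKV}.

\begin{thm}\label{thm:quant}
In Theorem~\ref{thm:main}, the rate $\tau/d$ is achieved by a codec.
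Moreover, $\PP$ can be chosen so that for each $s > \tau/d$ there are $c,\eps_0 > 0$ with
\begin{align}
  \PP \big( \{ f \in \cS \colon \| f - g \| \leq \eps \} \big)
  & \leq 2^{-c \, \eps^{-1/s}} ,
  \label{eq:ball} \\
  \PP^\ast \big( \{ f \in \cS \colon \| f - D_R(E_R(f)) \| \leq \eps \} \big)
  & \leq 2^{R - c \, \eps^{-1/s}}
  \label{eq:code}
\end{align}
for all $\eps \in (0,\eps_0)$, all $g \in L^2(\Omega)$, and all pairs $(E_R,D_R)$
of any code-length $R$.
Here $\| \cdot \|$ is the norm of $L^2(\Omega)$.
\end{thm}

The neural network bounds of \cite[Theorem~1.7]{GKV} are derived there from these two theorems
and a count of quantized networks, so they hold for the present measure as well.

\subsubsection{The method}

The measure $\PP$ is the law of a wavelet series with fixed amplitudes and independent signs.
To approximate this series one has to guess most of the signs on a suitable level,
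and a fixed guess succeeds with exponentially small probability.
This is \eqref{eq:ball}.
For the codec, we round all wavelet coefficients to multiples of one number $\delta$
and count the possible outcomes with a generating function.

Three textbook facts about function spaces are quoted: the wavelet description of
$B^\tau_{p,q}(\R^d)$ and, for the Sobolev case, Bernstein's inequalities and Stein's extension
theorem.
None of them concerns coverings, coding or measures.

\subsection{Related literature}

The original proof \cite{GKV} builds on Maiorov, Meir and Ratsaby \cite{MMR}.
It takes a product of uniform distributions on finite-dimensional $\ell^p$-balls and estimates
it through the volumes of these balls.
Its codec comes from Leopold's theorem on entropy numbers of weighted sequence spaces.
A transfer theorem then carries both over to function spaces, with separate arguments for
$W^{k,1}$ and $W^{k,\infty}$.

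The closest later work is due to Matt, Riegler and Voigtlaender \cite{MRV},
who simplify and greatly generalize \cite{GKV}.
They consider any subset of a quasi-Banach space that contains all series
$\sum_n x_n/(C n^\alpha)$ of its elements, and construct a measure whose small-ball exponent
matches the lower growth exponent of the covering numbers.
To obtain Theorem~\ref{thm:main} in this way, one needs their construction, a verification of
the series condition, and both an upper and a lower bound for the covering numbers of $\cS$.
Of these four ingredients we keep only the upper bound, and we prove it.
The other three can be dropped because the sign estimate, which is a classical way to prove
the lower bound, already is the small-ball estimate for our measure.
A reader who accepts the upper bound as an input, as both earlier routes do,
can skip Section~\ref{sub:cover}.
We do not recover the general theorem of \cite{MRV}.

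The individual devices used below are not new.
Hypercubes of signs give lower bounds for metric entropy in \cite{KT} and for compression
in \cite{Donoho}, and our estimate for them is Chernoff's bound.
Kloeckner \cite[Section~4]{Kloeckner} proves small-ball estimates for product measures on
Hilbert cubes.
Series with independent signs on all dyadic levels have recently been used for other
approximation problems in \cite{DPG} and \cite[Appendix~G.2]{Rec}.
The rate $\tau/d$ goes back to \cite{KT,BS}, see also \cite{ET},
and coders attaining it are given in \cite{BM,CDDD}.
For counting lattice points in $\ell^p$-balls by generating functions, see \cite{EOR}.
Finally, the union bound in Section~\ref{sec:general}, the use of interior and exterior
wavelets, and the damping factor $j^{-2/q}$ are taken from \cite{GKV}.

\subsection{Outline}

Section~\ref{sec:general} reduces both theorems to a covering estimate and a small-ball
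estimate.
Section~\ref{sec:sequence} proves these two estimates in orthonormal coordinates,
and Section~\ref{sec:examples} applies them to wavelets.

\subsection{Notation}

We write $\N_0 = \N \cup \{0\}$, $x_+ = \max\{x,0\}$, and $1/\infty = 0$.
All balls are closed, and $\ball(r;X)$ is the ball of radius $r$ around $0$ in $X$.
The constants in $\lesssim$ and $\asymp$ depend only on fixed data such as $\Omega,d,p,q,\tau$.

Let $(\Delta_j)_{j \in \N_0}$ be the usual inhomogeneous Littlewood--Paley operators.
The space $B^\tau_{p,q}(\R^d)$ consists of the tempered distributions $f$ for which
$\| (2^{j\tau} \| \Delta_j f \|_{L^p})_j \|_{\ell^q}$ is finite.
The space $B^\tau_{p,q}(\Omega;\R)$ consists of the real distributions on $\Omega$ that extend
to an element of $B^\tau_{p,q}(\R^d)$; its quasi-norm is the infimum over all extensions.
Functions in $W^{k,p}(\Omega)$ and $L^2(\Omega)$ are real-valued, and
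$\| f \|_{W^{k,p}} = \max_{|\alpha| \leq k} \| \partial^\alpha f \|_{L^p}$.
Lipschitz domains are understood as in \cite[Chapter~VI, Section~3.3]{Stein}.
These conventions agree with \cite{GKV}.

\section{A general criterion for phase transitions}
\label{sec:general}

The following reduction is implicit in \cite[Section~2]{GKV}; we include its proof.

\begin{lem}\label{lem:criterion}
Let $\cS \subset \cH$ and $s_0 > 0$, and let $\PP$ be a Borel probability measure on $\cS$.
Assume:
\begin{enumerate}
  \item[(a)] For all $R \in \N$, the set $\cS$ is covered by $2^R$ balls of radius
             $\lesssim R^{-s_0}$.
  \item[(b)] For each $s > s_0$ there are $c,\eps_0 > 0$ such that \eqref{eq:ball} holds
             for all $g \in \cH$ and $\eps \in (0,\eps_0)$.
\end{enumerate}
Then $s^\ast_{\cH}(\cS) = s_0$, this rate is achieved, \eqref{eq:code} holds with the constants
from (b), and $\PP$ exhibits a compressibility phase transition.
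\end{lem}

\begin{proof}
Encode $f$ by the index of a ball from (a) that contains it, and decode to the center of that
ball.
This codec achieves the rate $s_0$, so it has $\cA^s(\cC) = \cS$ for all $s \leq s_0$.

Any decoder $D_R$ takes at most $2^R$ values.
Summing \eqref{eq:ball} over them gives \eqref{eq:code}.

Now let $\cC$ be any codec and let $s > \sigma > s_0$.
The set $\cA^s(\cC)$ is the union over $N \in \N$ of
\[
  A_N := \{ f \in \cS \colon \| f - D_R(E_R(f)) \| \leq N R^{-s} \text{ for all } R \in \N \} .
\]
For large $R$, estimate \eqref{eq:code} with $\sigma$ in place of $s$ gives
$\PP^\ast(A_N) \leq 2^{R - c N^{-1/\sigma} R^{s/\sigma}}$, which tends to $0$ as $R \to \infty$.
Hence $\PP^\ast(\cA^s(\cC)) = 0$.
In particular $\cA^s(\cC) \neq \cS$, so no rate $s > s_0$ is achievable.
\end{proof}

\section{Proof of the two estimates in orthonormal coordinates}
\label{sec:sequence}

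\subsection{A lower bound for the compression rate by rounding}
\label{sub:cover}

We begin with the estimate that will give condition (a).

\begin{prop}\label{prop:cover}
Let $\Lambda = \biguplus_{j \geq 0} \Lambda_j$ with $|\Lambda_j| \lesssim 2^{jd}$.
Let $p \in (0,\infty]$ and $\tau > d \, (\frac1p - \frac12)_+$, and set
\[
  K := \big\{
         u \in \R^\Lambda \colon
         \| u|_{\Lambda_j} \|_{\ell^p} \leq 2^{-j(\tau + d/2 - d/p)} \text{ for all } j \geq 0
       \big\} .
\]
Then $K \subset \ell^2(\Lambda)$, and for all $R \in \N$ the set $K$ is covered by $2^R$ balls
in $\ell^2(\Lambda)$ of radius $\lesssim R^{-\tau/d}$.
\end{prop}

\begin{proof}
If $p > 2$, H\"older's inequality gives $\| u|_{\Lambda_j} \|_{\ell^2} \lesssim 2^{-j\tau}$
on $K$, so $K$ lies in a multiple of the corresponding set for $p = 2$.
We may thus assume $p \leq 2$.
By hypothesis, $\gamma := p \, (\tau + d/2) - d > 0$.

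\smallskip

\textbf{Step 1} \emph{(Rounding):}
Fix $J \in \N_0$ and put $\delta := 2^{-J(\tau + d/2)}$.
For $u \in K$, the vector $x := u/\delta$ satisfies
\begin{equation}\label{eq:level}
  \sum_{\lambda \in \Lambda_j} |x_\lambda|^p \leq 2^{Jd} \, 2^{-\gamma(j-J)}
  \qquad \text{for all } j \geq 0 .
\end{equation}
Round each $x_\lambda$ towards zero to an integer $z_\lambda$.
Then $|z_\lambda| \leq |x_\lambda|$, so $z$ satisfies \eqref{eq:level} too, and hence has finite
support.
Since $|x_\lambda - z_\lambda|^2 \leq \min \{ 1, |x_\lambda|^p \}$, we get
\begin{equation}\label{eq:error}
  \| u - \delta z \|_{\ell^2}^2
  \leq \delta^2 \Big( \sum_{j \leq J} |\Lambda_j| + 2^{Jd} \sum_{j > J} 2^{-\gamma(j-J)} \Big)
  \lesssim \delta^2 \, 2^{Jd}
  = 2^{-2J\tau} .
\end{equation}

\textbf{Step 2} \emph{(Counting):}
Let $M$ be the set of all vectors $z$ obtained in this way, and put
$w_i := 2^{\gamma i}/(1+i^2)$ for $i \in \Z$.
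By \eqref{eq:level}, each $z \in M$ satisfies
\[
  F(z) := \sum_{j \geq 0} w_{j-J} \sum_{\lambda \in \Lambda_j} |z_\lambda|^p
  \leq 2^{Jd} \sum_{i \in \Z} \frac{1}{1+i^2}
  \leq 4 \cdot 2^{Jd} .
\]
The sum of $2^{-F(z)}$ over all finitely supported $z \in \Z^\Lambda$ factors over the
coordinates. Therefore
\[
  |M| \cdot 2^{-4 \cdot 2^{Jd}}
  \leq \sum_{z} 2^{-F(z)}
  = \prod_{j \geq 0} \Big( \sum_{n \in \Z} 2^{-w_{j-J} |n|^p} \Big)^{|\Lambda_j|} .
\]
Fix $\nu > \max \{ 1/p, d/\gamma \}$.
As $2^{-t} \lesssim t^{-\nu}$ for $t > 0$ and $p\nu > 1$, the inner sum is at most
$1 + C w_{j-J}^{-\nu}$.
Taking logarithms and substituting $i = j - J$, we find
\[
  \log_2 |M|
  \lesssim 2^{Jd} \Big( 1 + \sum_{i \in \Z} 2^{id} \log_2 (1 + C w_i^{-\nu}) \Big) .
\]
The series converges, because its terms are $O(|i| \, 2^{id})$ as $i \to -\infty$ and
$O(i^{2\nu} \, 2^{(d - \gamma\nu) i})$ as $i \to +\infty$.
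Thus $\log_2 |M| \leq C_1 2^{Jd}$, with $C_1$ independent of $J$.

Given $R \geq C_1$, take the largest $J$ with $C_1 2^{Jd} \leq R$.
By \eqref{eq:error}, the at most $2^R$ points of $\delta M$ are the centers of a cover of $K$
with radius $\lesssim 2^{-J\tau} \lesssim R^{-\tau/d}$.
In particular $K$ is bounded in $\ell^2(\Lambda)$, which settles the finitely many $R < C_1$.
\end{proof}

\subsection{Construction of the measure from random signs}

The next estimate will give condition (b).

\begin{prop}\label{prop:signs}
Let $(\psi_\lambda)_{\lambda \in I}$ be orthonormal in $\cH$, where
$I = \biguplus_{j \geq j_0} I_j$ with $j_0 \geq 1$ and $|I_j| \asymp 2^{jd}$.
Let $\tau,\kappa > 0$ and $b \geq 0$.
For independent uniform signs $\xi_\lambda \in \{-1,1\}$, set
\[
  f_\xi := \sum_{j \geq j_0} a_j \sum_{\lambda \in I_j} \xi_\lambda \, \psi_\lambda ,
  \qquad \text{where} \quad
  a_j := \kappa \, j^{-b} \, 2^{-j(\tau + d/2)} .
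\]
Then $\xi \mapsto f_\xi$ is continuous from $\{-1,1\}^I$ to $\cH$, and for each $s > \tau/d$
there are $c,\eps_0 > 0$ with
\[
  \Pr ( \| f_\xi - g \| \leq \eps ) \leq 2^{-c \, \eps^{-1/s}}
  \qquad \text{for all } g \in \cH \text{ and } \eps \in (0,\eps_0) .
\]
\end{prop}

\begin{proof}
The numbers $a_j^2 \, |I_j| \asymp j^{-2b} \, 2^{-2j\tau}$ are summable.
Hence the series converges uniformly in $\xi$, which proves continuity.

Since $sd > \tau$, there is $j_1 \geq j_0$ with $2^{-2jsd} \leq a_j^2 \, |I_j|/5$ for all
$j \geq j_1$.
Given $0 < \eps < \eps_0 := 2^{-j_1 sd}$, let $j \geq j_1$ be maximal with $\eps \leq 2^{-jsd}$,
and put $n := |I_j|$.
Then $\eps^2 \leq a_j^2 \, n/5$ and $n \gtrsim \eps^{-1/s}$.

Write $t_\lambda := \langle g, \psi_\lambda \rangle / a_j$.
By Bessel's inequality, $\| f_\xi - g \| \leq \eps$ implies
$\sum_{\lambda \in I_j} (\xi_\lambda - t_\lambda)^2 \leq n/5$.
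At least one of the two values of $\xi_\lambda$ has distance $\geq 1$ from $t_\lambda$, so
$\mathbb{E} \, 2^{-(\xi_\lambda - t_\lambda)^2} \leq 3/4 \leq 2^{-2/5}$.
Markov's inequality and independence now give
\[
  \Pr ( \| f_\xi - g \| \leq \eps )
  \leq 2^{n/5} \prod_{\lambda \in I_j} \mathbb{E} \, 2^{-(\xi_\lambda - t_\lambda)^2}
  \leq 2^{-n/5}
  \leq 2^{-c \, \eps^{-1/s}} .
  \qedhere
\]
\end{proof}

\section{Application to function spaces}
\label{sec:examples}

\subsection{Besov balls on bounded open sets}

We use the standard description of Besov spaces on $\R^d$ by Daubechies wavelets of
sufficiently high order.

\begin{thm}[{\cite[Theorem~1.64]{Triebel}}]\label{thm:wavelets}
Let $\tau \in \R$ and $p \in (0,\infty]$.
There is an orthonormal basis $(\psi_\lambda)$ of $L^2(\R^d)$, indexed by $\lambda = (j,t,m)$
with $j \in \N_0$, $t \in T_j$, $m \in \Z^d$, where $1 \leq |T_j| \leq 2^d$, with the following
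properties.
\begin{enumerate}
  \item Each $\psi_{j,t,m}$ is real-valued and supported in $2^{-(j-1)_+} (m + [-L,L]^d)$,
        for a fixed $L > 0$.
  \item For every $q \in (0,\infty]$, the map $u \mapsto \sum_\lambda u_\lambda \psi_\lambda$
        is an isomorphism from the space of complex families $u$ with finite quasi-norm
        \[
          \Big\|
            \Big( 2^{j(\tau + d/2 - d/p)} \, \| (u_{j,t,m})_{t,m} \|_{\ell^p} \Big)_{j \in \N_0}
          \Big\|_{\ell^q}
        \]
        onto $B^\tau_{p,q}(\R^d)$.
        The series converges unconditionally in the tempered distributions.
\end{enumerate}
\end{thm}

In \cite{Triebel} the index $t$ is summed in $\ell^q$ instead of $\ell^p$, which gives an
equivalent quasi-norm since $|T_j| \leq 2^d$.
To handle Besov and Sobolev balls at once, we treat any set lying between two Besov balls.

\begin{thm}\label{thm:sandwich}
Let $\varnothing \neq \Omega \subset \R^d$ be open and bounded, let $p,q \in (0,\infty]$,
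and let $\tau > d \, (\frac1p - \frac12)_+$.
Suppose that for some $r,r' > 0$,
\begin{equation}\label{eq:sandwich}
  \ball \big( r; B^\tau_{p,q}(\Omega;\R) \big)
  \subset \cS
  \subset \ball \big( r'; B^\tau_{p,\infty}(\Omega;\R) \big) .
\end{equation}
Then $\cS \subset L^2(\Omega)$, and all conclusions of Theorems~\ref{thm:main}
and \ref{thm:quant} hold for $\cS$.
\end{thm}

\begin{proof}
We check the conditions of Lemma~\ref{lem:criterion} for $\cH = L^2(\Omega)$ and $s_0 = \tau/d$.
Let $\Lambda_j$ consist of the indices of level $j$ for which the support of $\psi_\lambda$
meets $\Omega$, and let $I_j \subset \Lambda_j$ consist of those for which it lies in $\Omega$.
As $\Omega$ is bounded, $|\Lambda_j| \lesssim 2^{jd}$.
As $\Omega$ contains a cube, there is $j_0 \geq 1$ with $|I_j| \asymp 2^{jd}$ for $j \geq j_0$.

\smallskip

\textbf{Condition (a):}
Extend $f \in \cS$ to an element of $B^\tau_{p,\infty}(\R^d)$ of quasi-norm at most $2r'$,
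and expand it by Theorem~\ref{thm:wavelets}.
Discard the terms outside $\Lambda := \bigcup_j \Lambda_j$ and the imaginary parts of the
coefficients; neither step changes the restriction to $\Omega$.
This gives
\[
  f = Qu := \sum_{\lambda \in \Lambda} u_\lambda \, \psi_\lambda|_\Omega
  \qquad \text{with } u \in C K ,
\]
where $K$ is the set from Proposition~\ref{prop:cover} and $C$ does not depend on $f$.
By orthonormality, $Q : \ell^2(\Lambda) \to L^2(\Omega)$ has norm at most $1$.
Hence $\cS \subset Q(CK) \subset L^2(\Omega)$, and Proposition~\ref{prop:cover} yields (a).

\smallskip

\textbf{Condition (b):}
The $\psi_\lambda$ with $\lambda \in \bigcup_{j \geq j_0} I_j$ are orthonormal in $L^2(\Omega)$.
Form $f_\xi$ as in Proposition~\ref{prop:signs}, with $b := 2/q$.
We have
\[
  2^{j(\tau + d/2 - d/p)} \, a_j \, |I_j|^{1/p} \lesssim \kappa \, j^{-2/q} ,
\]
with a constant independent of $\kappa$, and $(j^{-2/q})_{j \geq 1} \in \ell^q$.
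By Theorem~\ref{thm:wavelets}, we can therefore fix $\kappa > 0$ so small that
$\| f_\xi \|_{B^\tau_{p,q}(\Omega)} \leq r$, and hence $f_\xi \in \cS$, for \emph{every} $\xi$.
The law $\PP$ of $f_\xi$ is then a Borel probability measure on $\cS$,
and Proposition~\ref{prop:signs} yields (b).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:quant} for Besov balls]
Since $\| \cdot \|_{\ell^\infty} \leq \| \cdot \|_{\ell^q}$, the inclusions \eqref{eq:sandwich}
hold with $r = r' = 1$.
\end{proof}

\begin{rem*}
The measure $\PP$ is carried by the compact set $\{ f_\xi \colon \xi \in \{-1,1\}^I \} \subset \cS$.
Thus we never need to know that $\cS$ itself is closed or Borel, a question treated in
\cite[Appendix~E]{GKV}.
\end{rem*}

\subsection{Sobolev balls on Lipschitz domains}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:quant} for Sobolev balls]
For every $p \in [1,\infty]$, the operators $\Delta_j$ are uniformly bounded on $L^p(\R^d)$
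by Young's inequality, and Bernstein's inequalities \cite[Lemma~2.1]{BCD} give
\begin{align*}
  \| \Delta_j f \|_{W^{k,p}} & \lesssim 2^{jk} \, \| \Delta_j f \|_{L^p}
  && \text{for } j \geq 0, \\
  2^{jk} \, \| \Delta_j f \|_{L^p}
  & \lesssim \max_{|\alpha| = k} \| \Delta_j \partial^\alpha f \|_{L^p}
  && \text{for } j \geq 1 .
\end{align*}
Summing the first line over $j$ and taking the supremum in the second, we obtain the classical
estimates
\[
  \| f \|_{B^k_{p,\infty}} \lesssim \| f \|_{W^{k,p}} \lesssim \| f \|_{B^k_{p,1}}
  \qquad \text{on } \R^d .
\]
The right-hand estimate passes to $\Omega$ by restriction.
So does the left-hand one, because a bounded Lipschitz domain admits a bounded extension operator
$W^{k,p}(\Omega) \to W^{k,p}(\R^d)$ for all $k \in \N$ and $p \in [1,\infty]$;
see \cite[Chapter~VI, Theorem~5]{Stein}.
Hence \eqref{eq:sandwich} holds with $\tau = k$ and $q = 1$,
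and Theorem~\ref{thm:sandwich} applies.
\end{proof}

\end{document}
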